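\documentclass[12pt]{article}
\usepackage{fullpage}
\usepackage{amsmath,amssymb,amsthm}
\usepackage{enumerate}

\newtheorem{thm}{Theorem}
\newtheorem{prop}{Proposition}
\newtheorem{lem}{Lemma}

\newcommand{\R}{\mathbb{R}}
\newcommand{\Z}{\mathbb{Z}}
\newcommand{\V}{\mathcal{V}}
\newcommand{\one}{\mathbf{1}}
\newcommand{\eps}{\varepsilon}
\newcommand{\transp}{\mathsf{T}}
\DeclareMathOperator{\tr}{tr}
\DeclareMathOperator{\rk}{rank}
\DeclareMathOperator{\bw}{bw}
\DeclareMathOperator{\diag}{diag}
\DeclareMathOperator{\blkdiag}{blkdiag}

\title{On the Similarity to Metzler Hessenberg and Band Forms}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Grussler and Rantzer proved that Metzler matrices of dimension $n\le 4$ are similar to Metzler Hessenberg matrices, and asked whether this continues for larger $n$. We show that it fails for every $n\geq 5$, and characterize the exceptions for $n=5$ through the spectra of $4\times4$ Metzler matrices. Our main result is that admitting further subdiagonals does not help asymptotically: for all sufficiently large $n$, there is a nonnegative $n\times n$ matrix such that every similar Metzler matrix has lower bandwidth greater than $n-2n^{7/8}\log n$. The worst-case bandwidth is therefore $(1-o(1))n$. The proof constructs a similarity class that forces an expander into the digraph of each of its Metzler members. All of our examples have a multiple eigenvalue.
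\end{abstract}

\section*{Introduction}
Every real square matrix is similar to an upper Hessenberg matrix, i.e., to one with a single subdiagonal. For a \emph{Metzler} matrix, whose off-diagonal entries are nonnegative, one would like such a reduction to respect the signs, since these make $\dot x=Ax$ a positive system. This leads to the following problem:
\begin{center}
\emph{How many subdiagonals does a Metzler matrix need, up to similarity, if it is to remain Metzler?}
\end{center}
Let $\beta_n$ be the least $b$ such that every Metzler $A\in\R^{n\times n}$ is similar to a Metzler matrix that vanishes below its $b$-th subdiagonal. Trivially, $\beta_n\le n-1$.

Grussler and Rantzer \cite{GR} showed that $\beta_n\le1$ for $n\le4$ and left the case $n\geq5$ open. They also exhibited nonnegative matrices that have no \emph{nonnegative} Hessenberg form. Those matrices are diagonalizable over $\R$, so they give no bound on $\beta_n$. If only the characteristic polynomial has to be preserved, then nonnegative Hessenberg realizations exist for $n=4$ by Torre-Mayo et al.\ \cite{TM}, and for $n=5$ by the recent work of Verbeken and Ginis \cite{VG}. Our results are:
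\begin{enumerate}[I.]
\item $\beta_n\le 1$ if and only if $n\le4$ (Theorem~\ref{thm:threshold}).
\item A Metzler $A\in\R^{5\times5}$ has no Metzler Hessenberg form if and only if it has an eigenvalue $\lambda$ of geometric multiplicity at least $2$ such that no Metzler $4\times 4$ matrix has the characteristic polynomial $\det(xI-A)/(x-\lambda)$ (Theorem~\ref{thm:five}).
\item $\beta_n>n-2n^{7/8}\log n$ for all sufficiently large $n$. In particular, $\beta_n/n\to1$ (Theorem~\ref{thm:main}).
\end{enumerate}
Throughout, any invertible transformation is admitted; unlike in \cite{GR}, it need not be nonnegative.

Item I follows from a short comparison between the diameter of a digraph and the degree of a minimal polynomial. That argument cannot give a bound beyond $n/2$, and item III needs a different one. We perturb a direct sum of directed cycles of length $g$. The first-order data of the similarity class determine enough of the arcs between the cycles, except that each arc may still slide along the two cycles that it joins. A trace identity, which is effective at third order, then locks a long chain of these arcs together. We choose this chain to be an expander.

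Two ingredients are borrowed. The rigidity of nonnegative matrices of the form ``scalar plus rank one'' was observed in \cite[Proposition~2]{GR}. The trace identity is the one behind the inequalities of Johnson \cite{J} and of Loewy and London \cite{LL}. The terminology of gains follows \cite{Z}.

\section{Preliminaries}
We write $(1:k)=\{1,\dots,k\}$ and $\Z_g=\Z/g\Z$. The all-ones vector is $\one$, the permutation matrix of a cycle of length $m$ is $C_m$, and $\sigma(M)$ is the spectrum of $M$, counting multiplicities. The \emph{lower bandwidth} $\bw(M)$ is the least $b\geq0$ with $M_{uv}=0$ whenever $u>v+b$. It does not increase when passing to a principal submatrix. A matrix is \emph{nonderogatory} if all of its eigenvalues have geometric multiplicity $1$. This holds for Hessenberg matrices without zeros on the first subdiagonal, and so for irreducible ones.

The digraph of $M\geq 0$ has an \emph{arc} $u\to v$ of weight $M_{uv}$ whenever $M_{uv}>0$. Thus, $\tr M^\ell$ is the total weight of the closed walks of length $\ell$. The \emph{components} of a Metzler matrix are the irreducible diagonal blocks of its Frobenius normal form. Replacing a matrix by the direct sum of its components preserves the spectrum and does not decrease any geometric multiplicity. We use the following parts of Perron--Frobenius theory \cite{BP}.

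\begin{prop}\label{prop:PF}
Let $M\in\R^{n\times n}$ be irreducible and Metzler.
\begin{enumerate}[i.]
\item $M$ has a simple real eigenvalue, its Perron root, which exceeds the real part of every other eigenvalue. Moreover, $(M+sI)^{n-1}>0$ for large $s$.
\item If $M\ge0$ has spectral radius $\rho>0$ and exactly $d$ eigenvalues of modulus $\rho$, then $\sigma(M)$ is invariant under multiplication by $e^{2\pi\mathrm{i}/d}$, and $M$ can be permuted into block-cyclic form with $d$ blocks.
\end{enumerate}
\end{prop}

A matrix $M\ge0$ is \emph{balanced} if $M\one=M^\transp\one$. It is then a sum of at most $n^2$ matrices, each of which has constant weight on one cycle and vanishes elsewhere. Hence, every arc lies on a cycle, and every entry is at most $n^2$ times the spectral radius. We need two further known results.

\begin{prop}[\cite{EHRS}]\label{prop:bal}
A direct sum of irreducible nonnegative matrices can be balanced by a positive diagonal similarity.
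\end{prop}

\begin{prop}[{\cite[Corollary 9.2]{VG}}]\label{prop:VG}
For $n\in\{4,5\}$, the spectrum of a nonnegative $n\times n$ matrix is also the spectrum of a nonnegative Hessenberg matrix.
\end{prop}

By a shift, Proposition~\ref{prop:VG} carries over to Metzler matrices. The Hessenberg matrix can also be taken nonderogatory: split it at the zeros of its first subdiagonal, keep only the diagonal blocks, and replace those zeros by ones.

Finally, every Metzler $M$ satisfies
\begin{equation}\label{eq:JLL}
\tr M^2=\sum_u M_{uu}^2+\sum_{u\ne v}M_{uv}M_{vu},
\end{equation}
where all terms are nonnegative. In particular, $(\tr M)^2\le n\tr M^2$, and $\tr M^2=0$ implies $M\geq0$.

\section{Metzler Hessenberg forms}
We start with a version of the standard bound on the diameter of a digraph.

\begin{lem}\label{lem:diam}
If $M\in\R^{n\times n}$ is irreducible and Metzler, and its minimal polynomial has degree $d$, then $(d-1)\bw(M)\ge n-1$.
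\end{lem}
\begin{proof}
The positive matrix $(M+sI)^{n-1}$ is a polynomial in $M$ of degree at most $d-1$. Its lower bandwidth is therefore both equal to $n-1$ and at most $(d-1)\bw(M)$.
\end{proof}

\begin{thm}\label{thm:threshold}
For $n\ge5$, we have $\beta_n\geq (n-1)/2$ if $n$ is odd and $\beta_n\ge(n-1)/3$ if $n$ is even. Hence, $\beta_n\le1$ if and only if $n\le4$.
\end{thm}
\begin{proof}
For odd $n$, let $K$ be the direct sum of $(n-1)/2$ copies of $\left(\begin{smallmatrix}0&-1\\1&0\end{smallmatrix}\right)$ and put
\[
A_n:=\one\one^\transp+\begin{pmatrix}0&0\\-K\one&K\end{pmatrix}\geq0,
\qquad\text{e.g.,}\quad
A_5=\begin{pmatrix}1&1&1&1&1\\2&1&0&1&1\\0&2&1&1&1\\2&1&1&1&0\\0&1&1&2&1\end{pmatrix}.
\]
Then $A_n\one=n\one$, and $A_n$ acts as $K$ on the differences $x_{u+1}-x_1$. So $A_n$ is similar to $\blkdiag(n,K)$. A similar Metzler matrix is irreducible, because it has only one real eigenvalue, and Lemma~\ref{lem:diam} applies with $d=3$.

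For even $n$, let $M$ be Metzler and similar to $\blkdiag(A_{n-1},-1)$. If $M$ is irreducible, use $d=4$. Otherwise, it has two components, with Perron roots $n-1$ and $-1$. The second cannot have the eigenvalues $\pm\mathrm{i}$. The first thus has dimension $n-1$ and $d=3$, which gives $\bw(M)\geq(n-2)/2\ge(n-1)/3$.

The case $n\le4$ is proven in \cite{GR}.
\end{proof}

In dimension $5$, all exceptions can be described.

\begin{thm}\label{thm:five}
A Metzler $A\in\R^{5\times5}$ is similar to a Metzler Hessenberg matrix if and only if, for every eigenvalue $\lambda$ of geometric multiplicity at least $2$, the polynomial $\det(xI-A)/(x-\lambda)$ is the characteristic polynomial of a Metzler $4\times4$ matrix.
\end{thm}
\begin{proof}
Both statements are true if $\sigma(A)\subset\R$, by the Jordan form. They are also true if $A$ is nonderogatory, by the remark after Proposition~\ref{prop:VG}. Both are false if a nonreal $\lambda$ has geometric multiplicity $2$. Indeed, the quotient is then not real, while every similar Metzler matrix is irreducible with $d=3$ in Lemma~\ref{lem:diam}. This leaves $\sigma(A)=\{w,\bar w,\lambda,\lambda,\nu\}$, where $w\notin\R$, $\lambda,\nu\in\R$, and $\lambda$ has geometric multiplicity at least $2$.

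$\Rightarrow$: The components of a Metzler Hessenberg form of $A$ are nonderogatory, so $\lambda$ occurs in at least two of them. The component containing $w,\bar w$ thus misses a copy of $\lambda$ and has dimension $3$ or $4$. In the second case, it realizes the quotient. In the first, it does so after a real diagonal entry is appended.

$\Leftarrow$: Let $H_4$ be a nonderogatory Metzler Hessenberg matrix that realizes the quotient. If $\lambda$ has geometric multiplicity $2$, then $A$ is similar to $\blkdiag(H_4,\lambda)$. If it has geometric multiplicity $3$, then $\lambda$ is the simple Perron root of each component of $A$. One component therefore has the spectrum $\{w,\bar w,\lambda\}$. It has a Metzler Hessenberg form $H_3$ by \cite{GR}, and $A$ is similar to $\blkdiag(H_3,\lambda,\lambda)$.
\end{proof}

The condition can also fail at a real eigenvalue. Let $A=I+\frac{1+\sqrt5}{2}C_5+C_5^2$, which is a slack matrix of the regular pentagon. This circulant has $0$ as an eigenvalue of geometric multiplicity $2$, and $\tr A=\tr A^2=5$. By \eqref{eq:JLL}, no Metzler $4\times4$ matrix has these two traces.

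\section{Metzler band forms}
We now turn to our main result. Let $g$ be a large odd integer and let
\begin{equation}\label{eq:kg}
g^7(\log g)^4\le k\le g^8 .
\end{equation}
Matrices of dimension $kg$ are indexed by $\V:=(1:k)\times\Z_g$. We call $i$ the \emph{block} and $p$ the \emph{position} of $v=(i,p)$, and write $v^+:=(i,p+1)$. Let $P$ be the permutation matrix with the arcs $v\to v^+$, so that $P$ consists of $k$ cycles of length $g$.

Every $M\geq0$ can be written as $M=(I+N)P$. A pair $u\neq v$ with $N_{uv}>0$ is called a \emph{link} $u\Rightarrow v$, and it stands for the arc $u\to v^+$ of $M$. The \emph{gain} of $(i,p)\Rightarrow(j,q)$ is $q-p$. By following the position along a closed walk, we see that
\begin{equation}\label{eq:length}
(\text{length of the walk})+(\text{sum of the gains of its links})=0\quad\text{in }\Z_g.
\end{equation}
The \emph{symbol} of a matrix $F$ on $\V$ is the $k\times k$ matrix $\hat F(z)$ with
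\[
\hat F(z)_{ij}:=\sum_{p,q}F_{(i,p),(j,q)}\,z^{q-p},\qquad z^g=1 .
\]
It records the gains of links, but not their positions. It also governs the spectrum to first order.

\begin{lem}\label{lem:first}
Let $M_\eps=(I+\eps F_\eps)P$, where $F_\eps\to F$ along a sequence $\eps\downarrow0$.
\begin{enumerate}[i.]
\item For $z^g=1$, the $k$ eigenvalues of $M_\eps$ that tend to $z$ are $z\big(1+\eps(y+o(1))/g\big)$ with $y\in\sigma(\hat F(z))$.
\item If $\theta$ is fixed and $1+\eps\theta/g$ has geometric multiplicity at least $k-1$ for each $M_\eps$, then $\rk(\hat F(1)-\theta I)\le1$.
\end{enumerate}
\end{lem}
\begin{proof}
The vectors $g^{-1/2}\sum_pz^pe_{(i,p)}$, $i\in(1:k)$, form an orthonormal basis of $\ker(P-zI)$. In this basis, $F_\eps P$ compresses to $z\hat F_\eps(z)/g$. The Schur complement of $M_\eps-z(1+\eps y/g)I$ onto $\ker(P-zI)$ is therefore
\begin{equation}\label{eq:schur}
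\frac{\eps z}{g}\big(\hat F_\eps(z)-yI+O(\eps)\big),
\end{equation}
uniformly for bounded $y$. The first claim follows from Hurwitz's theorem, and the second from the lower semicontinuity of the rank.
\end{proof}

Next, we introduce symbols that can essentially be recovered from such data. For an antisymmetric $r\in\Z_g^{k\times k}$, put $h_r(i,j,l):=r_{ij}+r_{jl}+r_{li}$. For $\gamma\in[0,1]^k$ and $\eta>0$, define $E=E_{r,\gamma}$ by
\begin{equation}\label{eq:E}
E(z)_{ii}:=(1-\gamma_i)z^2+\gamma_iz^3,\qquad E(z)_{ij}:=\eta\,z^{1+r_{ij}}\quad(i\ne j).
\end{equation}
Note that $E(1)=(1-\eta)I+\eta\one\one^\transp$.

\begin{lem}\label{lem:symbol}
Fix $r$, and fix $\gamma\in(0,1)^k$ with algebraically independent entries. The following holds for all sufficiently small $\eta>0$. Suppose that $F\geq0$ satisfies
\[
\sigma(\hat F(z))=\sigma(E(z))\ \text{ for all }z^g=1,\qquad \rk\big(\hat F(1)-(1-\eta)I\big)\le1 .
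\]
Then, after renumbering the blocks, there is an antisymmetric $r'$ such that $\hat F(z)_{ij}$ is a positive multiple of $z^{1+r'_{ij}}$ for all $i\ne j$, and $h_{r'}(i,j,l)\in\{\pm h_r(i,j,l)\}$ for all distinct $i,j,l$.
\end{lem}
\begin{proof}
We view the entries of $G:=\hat F$ as polynomials modulo $z^g-1$ with nonnegative coefficients. The identities $\tr G=\tr E$ and $\tr G^2=\tr E^2$ hold coefficient by coefficient. By the first, $G_{ii}$ contains only the powers $z^2$ and $z^3$.

Put $x_i:=G(1)_{ii}-(1-\eta)$. Then $\sum_ix_i=k\eta$, and the rank condition gives $G(1)_{ij}G(1)_{ji}=x_ix_j$ for $i\neq j$. The coefficient of $z^2$ in $\tr E^2$ is $k(k-1)\eta^2$. Since the $G_{ii}^2$ contain only $z^4,z^5,z^6$, it follows that
\[
k(k-1)\eta^2\le\sum_{i\ne j}x_ix_j=k^2\eta^2-\sum_ix_i^2\le k(k-1)\eta^2 .
\]
Equality forces $x_i=\eta$ and $G_{ij}G_{ji}=\eta^2z^2$. By nonnegativity, both factors are monomials, which defines $r'$. Using the rank condition once more, $G$ is diagonally similar to $E_{r',\gamma'}$ for some $\gamma'\in[0,1]^k$.

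Now take $z=\zeta:=e^{2\pi\mathrm{i}/g}$ and $\kappa:=1/(\zeta(\zeta-1))$. Then
\[
E(\zeta)=\zeta^2I+\zeta^2(\zeta-1)\big(\diag(\gamma)+\eta\kappa X\big),
\]
where $X_{ii}=0$ and $X_{ij}=\zeta^{r_{ij}}$ for $i\neq j$. So $\diag(\gamma)+\eta\kappa X$ has the same spectrum as the corresponding matrix $\diag(\gamma')+\eta\kappa X'$. By Gershgorin's theorem, $\gamma'=\gamma+O(\eta)$ after renumbering. Here and below, the constants depend only on $g$, $k$ and $\gamma$. The perturbation series of a simple eigenvalue \cite[Chapter~II]{K} shows that the eigenvalue of the first matrix near $\gamma_i$ is
\[
\gamma_i+\eta^2\kappa^2\sum_{j}\frac1{\gamma_i-\gamma_j}
+\eta^3\kappa^3\sum_{j,l}\frac{\zeta^{h_r(i,j,l)}}{(\gamma_i-\gamma_j)(\gamma_i-\gamma_l)}+O(\eta^4),
\]
where the sums run over indices that differ from $i$ and from each other. The same formula holds for $(r',\gamma')$. Subtracting the two gives first $\gamma'-\gamma=O(\eta^3)$ and then
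\[
\gamma_i'-\gamma_i+\eta^3\kappa^3Q_i=O(\eta^4),\qquad
Q_i:=\sum_{j,l}\frac{\zeta^{h_{r'}(i,j,l)}-\zeta^{h_r(i,j,l)}}{(\gamma_i-\gamma_j)(\gamma_i-\gamma_l)} .
\]
Exchanging $j$ and $l$ conjugates a summand, so $Q_i$ is real. On the other hand, $\kappa^{-3}=-8\mathrm{i}\sin^3(\pi/g)e^{9\pi\mathrm{i}/g}$ is not real, as $g$ is odd. Taking imaginary parts yields $Q_i=O(\eta)$. Since $Q_i$ lies in a finite set that does not depend on $\eta$, it vanishes for small $\eta$.

For fixed $i$, the numbers $1/(\gamma_i-\gamma_j)$ are algebraically independent over the algebraic numbers. Hence, $Q_i=0$ implies $\cos(2\pi h_{r'}(i,j,l)/g)=\cos(2\pi h_r(i,j,l)/g)$ for all $j,l$, which is the claim.
\end{proof}

We still have to choose $r$. To a sequence $v_t=(i_t,p_t)\in\V$, $t\in(1:L)$, we associate the \emph{strip links} $v_t\Rightarrow v_{t+1}$ and $v_{t+2}\Rightarrow v_t$. They form the triangles $v_t\Rightarrow v_{t+1}\Rightarrow v_{t+2}\Rightarrow v_t$, and consecutive triangles share a link.

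\begin{lem}\label{lem:strip}
For all sufficiently large odd $g$ and all $k$ as in \eqref{eq:kg}, there exist a sequence $(v_t)$ and an antisymmetric $r$, with $r_{kj}=0$ for all $j$, such that:
\begin{enumerate}[i.]
\item Every strip link joins two distinct blocks other than $k$, and no two strip links join the same pair of blocks.
\item A strip link from block $i$ to block $j$ has gain $1+r_{ij}$, and $r_{ij}\notin\{0,-3\}$.
\item For distinct $i,j,l$, we have $h_r(i,j,l)=-3$ if and only if $(i,j,l)$ is a cyclic shift of some $(i_t,i_{t+1},i_{t+2})$.
\item For all $S,T\subset\V$ of size $52k$, there is a $t$ with $v_t\in S$ and $v_{t+1}\in T$.
\end{enumerate}
\end{lem}
\begin{proof}
Let $|p|$ denote the distance from $0$ in $\Z_g$. Put $\ell:=\lceil105g^2\log g\rceil$, $L:=2k\ell$ and $\Delta:=22\ell$. We choose the $v_t$ one after another, and maintain the undirected graph $\Gamma$ of those pairs of blocks that are joined by a strip link. At step $t$, call $(i,p)$ \emph{admissible} if $i\ne k$ and if, for each existing index $s\in\{t-1,t-2\}$,
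\[
\operatorname{dist}_\Gamma(i,i_s)>3\qquad\text{and}\qquad |p-p_s|\geq13 .
\]
Pick $v_t$ uniformly among the admissible vertices. Abort as soon as some block has been picked $\Delta$ times.

Until then, $\Gamma$ has degrees at most $4\Delta$. The number of excluded blocks is thus $O(\Delta^3)$, which is at most $k/g$ by \eqref{eq:kg}. At most $50$ positions are excluded. Hence, at most $51k$ vertices are inadmissible, and a given block is picked with conditional probability at most $2/k$. The probability of aborting is at most
\[
k\binom L\Delta\Big(\frac2k\Big)^\Delta\le k\Big(\frac{4e}{22}\Big)^\Delta\le k\,2^{-\Delta}<\frac12 .
\]
A set of size $52k$ always contains $k$ admissible vertices, so it is hit with conditional probability at least $1/g$. Split the steps into $k\ell$ consecutive pairs. For fixed $S,T$, the probability that we do not abort and iv.\ fails is then at most $(1-g^{-2})^{k\ell}\le g^{-105k}$. There are at most $\binom{kg}{52k}^2\le g^{104k}$ pairs $(S,T)$. So some outcome does not abort and satisfies iv. It satisfies i.\ by construction.

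By admissibility, a cycle of length at most $4$ that appears in $\Gamma$ at step $t$ uses both new edges $\{i_t,i_{t-1}\}$ and $\{i_t,i_{t-2}\}$. The only triangles of $\Gamma$ are therefore those of the strip. Moreover, two nonadjacent blocks $i,j$ have at most two common neighbors. Otherwise, consider the step that completes three paths $i,l_a,j$, $a\in(1:3)$, and say that $\{i,l_1\}$ is new. Both $4$-cycles through this edge contain the other new edge, which must then be $\{l_1,j\}$. But then $\{i,j\}=\{i_{t-1},i_{t-2}\}$ is an edge.

On the edges of $\Gamma$, define $r$ by the gain condition in ii., so that $|r_{ij}|\geq12$. For each other pair, choose $r_{ij}=-r_{ji}\in\{0,\pm2,\pm4\}$ such that $h_r(i,j,l)\ne\pm3$ for all common neighbors $l$. This excludes at most four of the five values. If there is no common neighbor, as is the case for $i=k$, take $r_{ij}=0$.

It remains to check iii. The gains around a triangle of the strip sum to zero, so $h_r=-3$ in its orientation and $h_r=3$ in the opposite one. Triples with two edges of $\Gamma$ have just been dealt with. A triple with one edge has $|h_r|\geq12-8>3$. For a triple without edges, $h_r$ is represented by an even integer in $[-12,12]$, and so differs from $-3$ when $g>15$.
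\end{proof}

These three lemmas combine into the key step.

\begin{prop}\label{prop:rigid}
Let $g$ and $k$ be as in Lemma~\ref{lem:strip}. For all sufficiently small $\eps>0$, there exist $A_\eps=P+O(\eps)\geq0$ with $\tr A_\eps^2=0$ and an eigenvalue $\mu_\eps$ of $A_\eps$ of geometric multiplicity at least $k-1$, which have the following property. If $M\geq0$ satisfies
\begin{equation}\label{eq:data}
\sigma(M)=\sigma(A_\eps)\qquad\text{and}\qquad\dim\ker(M-\mu_\eps I)\geq k-1,
\end{equation}
then $M$ has no zero submatrix of size $52k\times52k$.
\end{prop}
\begin{proof}
Take $(v_t)$ and $r$ from Lemma~\ref{lem:strip}, and fix $\gamma$ and $\eta$ as in Lemma~\ref{lem:symbol}. From now on, only $\eps$ varies.

\emph{Step 1: Construction of $A_\eps$.} For each ordered pair $i\neq j$, select one link from block $i$ to block $j$ with gain $1+r_{ij}$, taking the strip link if there is one. Within each block, select one link of gain $2$ and one of gain $3$. For $W\in\R^{k\times k}$, let $F(W)$ have the entry $W_{ij}$ at the link from $i$ to $j$, the entries $(1-\gamma_i)W_{ii}$ and $\gamma_iW_{ii}$ at the two links within block $i$, and zeros elsewhere. The symbol of $F(W)$ at $z=1$ is $W$, and the symbol of $F(E(1))$ is $E$.

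Put $\mu_\eps:=1+\eps(1-\eta)/g$. By \eqref{eq:schur}, the Schur complement of $(I+\eps F(W))P-\mu_\eps I$ onto $\ker(P-I)$, multiplied by $g/\eps$, equals $W-(1-\eta)I+O(\eps)$. This is a real analytic function of $(\eps,W)$ near $\eps=0$. By the implicit function theorem, it equals $\eta\one\one^\transp$ for some $W_\eps=E(1)+O(\eps)>0$. Then $A_\eps:=(I+\eps F(W_\eps))P$ is nonnegative, and $\mu_\eps$ has geometric multiplicity $k-1$.

Consider a closed walk of $A_\eps$ with one, two or three links. Unless it visits three distinct blocks, its gains sum to one of $2,\dots,9$. By \eqref{eq:length}, there is thus no closed walk of length $2$, and $\tr A_\eps^2=0$. If the length of the walk is divisible by $g$, then it must visit three blocks with $h_r=-3$. Its links then form a triangle of the strip. After a link $u\Rightarrow v$, the walk is at $v^+$ and needs at least $g-1$ further arcs to reach the next link, which starts at $v$. So its length is at least $3g$. Hence, both $\tr A_\eps^g$ and $\tr A_\eps^{2g}$ equal $kg+O(\eps^4)$. Applying \eqref{eq:JLL} to $M^g-I$, we see that every $M\geq0$ with the spectrum of $A_\eps$ satisfies
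\begin{equation}\label{eq:lock}
\sum_u\big((M^g)_{uu}-1\big)^2+\sum_{u\ne v}(M^g)_{uv}(M^g)_{vu}=\tr(A_\eps^g-I)^2=O(\eps^4).
\end{equation}

\emph{Step 2: Normalization.} Suppose that, along a sequence $\eps\downarrow0$, there are matrices $M_\eps\geq0$ that satisfy \eqref{eq:data} and have a zero submatrix of size $52k\times52k$. These properties survive permutation similarity, positive diagonal similarity, transposition, and deletion of the arcs between different components. By Proposition~\ref{prop:bal}, we may take $M_\eps$ to be balanced, and hence bounded. We pass to subsequences freely.

The limit $M_0$ is balanced, so it is the direct sum of its components. Its characteristic polynomial is $(x^g-1)^k$. By Proposition~\ref{prop:PF}, each component is a single cycle, and its weights equal $1$ by balance. The length of each cycle divides $g$, and there are $k$ cycles, one for each eigenvalue $1$. Therefore, $M_0=P$ after relabeling.

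A further diagonal similarity, which tends to $I$, makes the weights of the arcs $v\to v^+$ constant within each block. Write $M_\eps=(I+N_\eps)P$ and $\tau:=\max\{\eps,\|N_\eps\|\}\to0$, and let $N_\eps/\tau\to F$. By \eqref{eq:length}, no closed walk of length $g$ has exactly one link, since a link within a block has nonzero gain. Hence,
\[
(M_\eps^g)_{uu}=(1+(N_\eps)_{uu})^g+O(\tau^2),
\]
and \eqref{eq:lock} gives $(N_\eps)_{uu}=O(\tau^2)$. In particular, $F\geq0$. Before the last scaling, the total weights entering and leaving each block were equal, and the scaling changed every weight by a factor $1+o(1)$. So $\hat F(1)$ is balanced.

If $\eps/\tau\to0$, then $F\ne0$, and the balanced matrix $\hat F(1)\neq0$ has a positive eigenvalue. By Lemma~\ref{lem:first}, the spectral radius of $M_\eps$ is then at least $1+c\tau$ for some $c>0$. But that of $A_\eps$ is $1+O(\eps)$. We conclude that $N_\eps=O(\eps)$, and may redefine $F:=\lim N_\eps/\eps\geq0$.

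\emph{Step 3: The gains.} Lemma~\ref{lem:first}, applied to $M_\eps$ and to $A_\eps$, shows that $F$ satisfies the assumptions of Lemma~\ref{lem:symbol}. We renumber the blocks accordingly. For all $i\ne j$, we can then fix a link $f_{ij}$ from block $i$ to block $j$ that has gain $1+r'_{ij}$ and weight at least $c\eps$ in $M_\eps$, with some $c>0$.

Shifting the positions in each block $i$ by some $s_i$ preserves $P$ and $h_{r'}$, and adds $s_j-s_i$ to $r'_{ij}$. We may thus assume that $r'_{kj}=0$ for all $j$. The triples $(k,i,j)$ now give $r'_{ij}=\pm r_{ij}$.

This sign is the same on the three links of a triangle of the strip. Indeed, their $r$-values satisfy $a_1+a_2+a_3=-3$. If, say, the first sign differed from the other two, then $-a_1+a_2+a_3=\pm(a_1+a_2+a_3)$. As $g$ is odd, this gives $a_1\in\{0,-3\}$, contrary to Lemma~\ref{lem:strip}. Since consecutive triangles share a link, the sign is constant along the whole strip.

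Transposing $M_\eps$ and relabeling $(i,p)$ as $(i,-p)$ preserves $P$. It turns a link from $i$ to $j$ into a link from $j$ to $i$ of the same gain, and so replaces $r'$ by $-r'$. We may therefore assume that $r'=r$ on all strip links.

\emph{Step 4: The positions.} Fix $t$ and let $(i,j,l)=(i_t,i_{t+1},i_{t+2})$. Join the arcs of $f_{ij}$, $f_{jl}$ and $f_{li}$ by the shortest paths along the arcs $v\to v^+$. This gives a cycle of $M_\eps$ that contains between $1$ and $g$ vertices of each of the three blocks. Its gains sum to zero, so its length is $g$, $2g$ or $3g$. The length is $3g$ precisely if each of the three links ends at the vertex where the next one starts.

Suppose that the length is $g$ or $2g$. In the first case, add one full turn around block $i$. In either case, we obtain a closed walk of length $2g$ and weight at least $c'\eps^3$, $c'>0$, that visits some vertex $u$ only once. The vertex $v$ that it reaches $g$ steps after $u$ differs from $u$. Hence, $(M_\eps^g)_{uv}(M_\eps^g)_{vu}\geq c'\eps^3$, which contradicts \eqref{eq:lock}.

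It follows that $f_{i_ti_{t+1}}$ ends where $f_{i_{t+1}i_{t+2}}$ starts, for every $t$. These links have the same blocks and gains as the links $v_t\Rightarrow v_{t+1}$. After one common shift of all positions, the two chains coincide. So $M_\eps$ has all the arcs $v_t\to v_{t+1}^+$. By Lemma~\ref{lem:strip}.iv, it has no zero submatrix of size $52k\times52k$, which is a contradiction.
\end{proof}

It remains to pass from the dimensions $kg$ to all large $n$.

\begin{thm}\label{thm:main}
For all sufficiently large $n$, there exists a nonnegative $A\in\R^{n\times n}$ such that no Metzler matrix similar to $A$ has a zero submatrix of size $s\times s$, where $s=\lfloor n^{7/8}\log n\rfloor$. Consequently,
\[
n-2n^{7/8}\log n<\beta_n\le n-1 .
\]
\end{thm}
\begin{proof}
Let $g$ be the largest odd integer not exceeding $n^{1/8}(\log n)^{-1/2}$, and write $n=kg+m$ with $g<m\le2g$. Then $k\sim n^{7/8}(\log n)^{1/2}$. For large $n$, \eqref{eq:kg} holds and $s\geq52k+m$. Put
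\[
A:=\blkdiag(A_\eps,2C_m),
\]
with $A_\eps$ from Proposition~\ref{prop:rigid} and $\eps$ small. Let $M$ be Metzler and similar to $A$. Since $\tr M^2=0$, we have $M\geq0$.

The eigenvalue $2$ is simple, so exactly one component $B$ of $M$ has spectral radius $2$. It contains all $m$ eigenvalues of modulus $2$. By Proposition~\ref{prop:PF}, $\sigma(B)$ is invariant under multiplication by $\xi=e^{2\pi\mathrm{i}/m}$. If $B$ had an eigenvalue $\lambda\in\sigma(A_\eps)$, then $\xi\lambda\in\sigma(A_\eps)$ as well. This is impossible for small $\eps$, because both numbers would be close to $g$-th roots of unity, whereas $\xi^g\ne1$. Hence, $B$ has dimension $m$, and the direct sum $M'$ of the other components satisfies \eqref{eq:data}.

A zero submatrix of $M$ of size $s\times s$ would give one of $M'$ of size $52k\times52k$, which Proposition~\ref{prop:rigid} excludes. In particular, the last $s$ rows and the first $s$ columns of $M$ meet in a nonzero entry. Therefore, $\bw(M)\geq n-2s+1$.
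\end{proof}

\section{Concluding remarks}
The Metzler Hessenberg form of \cite{GR} exists for all Metzler matrices exactly up to dimension $4$. In large dimensions, no band form that removes a fixed fraction of the subdiagonals can take its place. Since Theorem~\ref{thm:main} excludes large zero submatrices wherever they are located, it also rules out block Hessenberg forms with blocks of size $o(n)$ as general standard forms for Metzler matrices.

We have determined $\beta_n$ only to leading order, and have no reason to believe that the exponent $7/8$ is optimal. The constants in the proof are large, so that Theorem~\ref{thm:threshold} gives the better bound for moderate $n$. Finally, the rank condition in Lemma~\ref{lem:symbol} comes from a multiple eigenvalue. Our argument does not decide whether matrices with simple spectrum can also require $(1-o(1))n$ subdiagonals.

\end{document}
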